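# Feedback-Based Optimization in Reversible Environments: Intermittent Updates and the Projection Ratchet

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the online projected gradient method with sub-Weibull gradient errors and randomly missing measurements, when the costs and constraints are driven by a stationary reversible Markov chain. Known bounds on the tracking error grow linearly in the memory $N$ of the algorithm. In a reversible environment the optimizer only diffuses, which suggests an error of order $N^{1/2}$. We show that this is correct for one input and for symmetric problems, but false in general, because projections convert fluctuations of the constraints into a steady drift. Up to absolute constants, the worst-case error grows as $N^{2/3}$ for two inputs and as $N^{3/4}$ over all dimensions. No mixing condition is needed. We also give a high-probability bound, and show that a small change in the treatment of missing measurements restores a square-root dependence on the measurement rate.

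## I. Introduction

A feedback-based optimizer adjusts the inputs $x\in\mathbb R^M$ of a system in order to follow¹

$$z_t:=\arg\min_{x\in\mathcal X_t}f_t(x),\tag{1}$$

where the cost $f_t$ and the set $\mathcal X_t$ change with an exogenous signal $w_t$ [2]. Gradients are built from measurements, which can be inaccurate or lost. Ospina, Bastianello and Dall'Anese [1] analyzed the recursion

$$x_t=\operatorname{proj}_{\mathcal X_t}\big[x_{t-1}-\alpha v_t(\nabla f_t(x_{t-1})+e_t)\big].\tag{2}$$

Here $e_t$ is a sub-Weibull error, and the Bernoulli($p$) variable $v_t$ indicates whether a measurement is available for step $t$. The projection is carried out even if $v_t=0$.

Suppose that the costs are $\mu$-strongly convex and $L$-smooth, that $\alpha\le 1/L$, and that $\|z_t-z_{t-1}\|\le\phi$. The recursion forgets its past after about

$$N:=\frac1{p\,\alpha\mu}$$

steps, and the motion of the optimizer contributes $\phi N$ to the mean error bound of [1]. This order is attained when $z_t$ travels along a line. Many disturbances, however, fluctuate without a trend, and a standard model for them is a stationary reversible Markov chain. The optimizer then moves only $O(\phi\sqrt N)$ in $N$ steps. *Is the tracking error also $O(\phi\sqrt N)$?*

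The answer depends on the number of inputs. For large $N$ and exact gradients, we obtain the following.

| Number of inputs | Worst-case steady-state mean error |
|---|---|
| $M=1$ | $\Theta(\phi N^{1/2})$ |
| $M=2$ | $\Theta(\phi N^{2/3})$ |
| $M\ge\sqrt N$ | $\Theta(\phi N^{3/4})$ |

***Prior works.*** For $p=1$ and arbitrary drift, the order $\phi N$ was shown to be tight in [3]. Extensions to stochastic and inexact gradients appear in [4], [5], and drifting affine maps are treated in [6]. These works measure drift by the size of the increments of the optimizer.

Random-walk models of the optimizer are common in adaptive filtering [7], [8], where martingale increments lead to the order $\sqrt N$. A nonconstant stationary optimizer is not a martingale, and its predictable motion can correlate with the tracking error. This correlation produces the exponents above.

During an outage, (2) is Moreau's catching-up scheme [9]. Projections onto sets with no common point have been studied for i.i.d. sets [10] and for finite families of polyhedra [11]. Our examples are analogous to ratchets in statistical physics [12]. We are not aware of earlier work on the order of the tracking error of (2) in reversible environments.

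***Contributions.*** *C1)* We bound the error by $2\phi N^{3/4}$ in every dimension and give a high-probability counterpart. The order improves to $N^{1/2}$ for scalar and for symmetric problems. *C2)* We prove the upper bound $O(\phi N^{2/3})$ in the plane. *C3)* We give lower bounds that match each row of the table. For $M\ge2$ they use a fixed quadratic cost and a rotating constraint set. *C4)* We show that the excess dependence on $p$ is caused by chaining projections during outages, and can be removed with one extra stored vector.

Section II collects probabilistic tools. Sections III and IV present the upper and lower bounds, Section V treats the modified algorithm, and Section VI concludes. All proofs are in the Appendix.

¹ ***Notation:*** $\|\cdot\|$ is the Euclidean norm, $\|X\|_k:=(\mathbb E\|X\|^k)^{1/k}$, $s_+:=\max\{s,0\}$ and $0^0:=1$. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

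## II. Preliminaries

**Definition 1** (Sub-Weibull variable [13]). We write $X\sim\mathrm{subW}(\theta,\nu)$ if $\|X\|_k\le\nu k^\theta$ for all $k\ge1$.

**Definition 2** (Reversible chain). A *reversible chain* is a stationary Markov chain $(\omega_t)_{t\in\mathbb Z}$ on a standard Borel space such that $(\omega_0,\omega_1)$ and $(\omega_1,\omega_0)$ have the same law.

Appending independent i.i.d. variables to a reversible chain gives another reversible chain.

We use two properties of such chains. The first is a blockwise form of the Markov type inequality [14]. It follows from the forward–backward martingale decomposition of [15], [16].

**Proposition 1** (Diffusivity). *Let $z_t=z(\omega_t)\in\mathbb R^M$ for a reversible chain, with $\|z_t-z_{t-1}\|\le\phi$. For a block length $m$, set*

$$B_i:=\max_{0\le t\le m}\|z_{(i-1)m+t}-z_{(i-1)m}\|.$$

*Then $\big\|(\sum_{i=1}^jB_i^2)^{1/2}\big\|_k\le C\phi\sqrt{m(j+k)}$ for all $j,k\ge1$.*

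An index $t$ is a *record* of $h_1,\dots,h_m$ if $h_t>h_i$ for all $i<t$. The next bound has the order known for symmetric random walks [17]. Its proof is a location-of-the-maximum argument of the kind used in [18], [19]. Neither proposition is claimed as a contribution.

**Proposition 2** (Records). *If $h_t=h(\omega_t)\in\mathbb R$ for a reversible chain, the number $K$ of records of $h_1,\dots,h_m$ satisfies $\|K\|_2\le4\sqrt m$.*

## III. Online Algorithm

### A. Assumptions

**Assumption 1.** The signal $(w_t)$ is a reversible chain, and $f_t=f(\cdot,w_t)$ and $\mathcal X_t=\mathcal X(w_t)$ depend measurably on $w_t$.

**Assumption 2.** Each $\mathcal X(w)$ is nonempty, closed and convex. Each $f(\cdot,w)$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^M$, and $0<\alpha\le1/L$.

**Assumption 3.** $\mathbb E\|z_0\|^2<\infty$, and $\|z_t-z_{t-1}\|\le\phi$ almost surely. The initial point $x_0\in\mathcal X_0$ is a function of $w_0$, with $R_0:=\mathbb E\|x_0-z_0\|<\infty$.

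**Assumption 4.** The $v_t$ are i.i.d. Bernoulli with parameter $p>0$, independent of $(w_t)$.

**Assumption 5.** Conditionally on the sequence $(v_i)$, each $\|e_t\|$ is $\mathrm{subW}(\theta,\nu)$.

The errors may be biased and dependent over time. As in [1], the speed of the optimizer is bounded, but the speed of the sets is not.

Let $\zeta:=1-\alpha\mu$, so that $\mathbb E\zeta^{v_t}=1-1/N$. The error-free update

$$T_t(x):=\operatorname{proj}_{\mathcal X_t}[x-\alpha v_t\nabla f_t(x)]$$

is $\zeta^{v_t}$-Lipschitz and fixes $z_t$. Define

$$F_t(y):=\begin{cases}\alpha v_t\big(f_t(z_t+y)-f_t(z_t)\big),&z_t+y\in\mathcal X_t,\\+\infty,&\text{otherwise.}\end{cases}$$

This function is convex, lower semicontinuous and nonnegative, with $F_t(0)=0$. The following lemma records standard one-step estimates in the form we need.

**Lemma 1.** *For $x\in\mathbb R^M$, put $y=T_t(x)-z_t$, $g=x-T_t(x)$ and $D=\|x-z_t\|^2-\|y\|^2$. Then:*

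*(a) $\|g\|^2\le2D$ and $|\langle g,y\rangle|\le D/2$.*

*(b) $F_t(y')\ge F_t(y)+\langle g,y'\rangle-D/2$ for every $y'$. In particular, $F_t(y)\le D/2$.*

*(c) $\|T_t(x)-\bar z\|^2\le\|x-\bar z\|^2+2\|z_t-\bar z\|^2$ for every $\bar z$.*

### B. Convergence Analysis

Starting the error-free recursion in the infinite past gives a stationary solution $x_t^\circ=T_t(x^\circ_{t-1})$, constructed in the Appendix. Its root-mean-square error is $R:=\|x_0^\circ-z_0\|_2$.

**Theorem 1.** *Under Assumptions 1–5, the iterates of (2) satisfy the following for every $t\ge1$.*

*1(i) The mean error obeys*

$$\mathbb E\|x_t-z_t\|\le(1-1/N)^t(R_0+R)+R+\nu/\mu,\tag{3}$$

*where*

- *(a) $R\le2\phi N^{3/4}$ for every $M$;*
- *(b) $R\le C\phi N^{2/3}$ if $M=2$;*
- *(c) $R\le C\phi N^{1/2}$ if $M=1$;*
- *(d) $R\le\phi\sqrt{2N}$ for every $M$, if $2z_t-x\in\mathcal X_t$ and $f_t(2z_t-x)=f_t(x)$ for all $x\in\mathcal X_t$.*

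*1(ii) Let $\delta\in(0,1)$ and $k=\log(3/\delta)$. With probability at least $1-\delta$,*

$$\|x_t-z_t\|\le\frac3\delta\Big(1-\frac1N\Big)^t(R_0+R)+C\phi\Big((kN)^{3/4}+k\sqrt N\Big)+\frac{\mathrm e\,\nu k^\theta}{\mu}.\tag{4}$$

The constants do not depend on the chain, which may mix arbitrarily slowly. The middle term of (4) is at most $C\phi kN^{3/4}$. The corresponding term in [1], where Assumption 1 is not made, has order $\phi k^{\max\{1,\theta\}}N$.

Case (d) includes quadratic costs with affine equality constraints, even when the Hessian and the constraints both depend on $w_t$. An error of larger order than $\sqrt N$ is therefore a nonlinear effect.

## IV. Lower Bounds from a Rotating Constraint Set

For a unit vector $w$ and radii $0<r<\bar r$, let

$$\psi_w(x):=\sqrt2\,\langle x-rw,w\rangle-\|x-rw\|,\qquad\mathcal K(w):=\{\psi_w\ge0\}.$$

Thus $\mathcal K(w)$ is a circular cone with apex $rw$ and half-angle $\pi/4$, opening away from the origin. Consider

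$$f_t(x)=\frac\mu2\|x\|^2,\qquad\mathcal X_t=\mathcal K(w_t)\cap\{\|x\|\le\bar r\},\tag{5}$$

where the axis $w_t$ performs a symmetric random walk. The optimizer is the apex $z_t=rw_t$.

Every inward normal of the cone has a positive component along the axis. A small push by the wall therefore increases $\|x_t\|$, whichever way the cone turns. The turns cancel on average, while these radial gains accumulate.

**Theorem 2.** *There is an absolute constant $N_0$ with the following property. Let $M,\phi,p,\mu,L$ and $\alpha\le1/L$ be given, with $N\ge N_0$. Then there is an instance satisfying Assumptions 1–5, with compact sets and $e_t=0$, such that for every admissible $x_0$,*

$$\lim_{t\to\infty}\mathbb E\|x_t-z_t\|\ge\begin{cases}c\,\phi N^{1/2},&M=1,\\ c\,\phi\min\{M^{1/6}N^{2/3},\,N^{3/4}\},&M\ge2.\end{cases}$$

*For $M\ge2$, the instance has the form (5).*

Theorems 1 and 2 together establish the table in Section I. As usual for a worst-case bound, the instance depends on $N$.

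Consider the case $M=2$ and $\alpha\mu=1$. Every received measurement then places the iterate exactly at the optimizer. In our instance the optimizer stays on a circle of radius $\phi p^{-1/3}$, yet the mean error has order $\phi p^{-2/3}$. The projections performed during outages carry the iterate far beyond the entire range of the optimizer.

## V. Optimization with Anchored Projections

Feasibility does not require projecting the previous iterate. One can instead store the result $c_t$ of the latest gradient update and project that point, in the spirit of lazy projection [20]. With $c_0=x_0$, let

$$c_t=\begin{cases}\operatorname{proj}_{\mathcal X_t}[x_{t-1}-\alpha(\nabla f_t(x_{t-1})+e_t)],&v_t=1,\\c_{t-1},&v_t=0,\end{cases}\qquad x_t=\operatorname{proj}_{\mathcal X_t}[c_t].\tag{6}$$

Gradients are still measured only at the applied inputs.

**Theorem 3.** *Under Assumptions 1–5, in every dimension, (6) satisfies*

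$$\limsup_{t\to\infty}\mathbb E\|x_t-z_t\|\le C\phi\,p^{-1/2}(\alpha\mu)^{-3/4}+\nu/\mu.$$

This improves the dimension-free worst case of (2) by a factor of order $p^{-1/4}$. Neither exponent can be improved for (6), because (6) coincides with (2) both when $p=1$ and on the scalar instance of Theorem 2.

## VI. Conclusions

Reversibility of the environment reduces the tracking error of the intermittent projected gradient method, but generally not to the diffusive order. The sharp exponents are $1/2$ for one input, $2/3$ for two inputs, and $3/4$ over all dimensions.

For fixed $M\ge3$ we only place the exponent between $2/3$ and $3/4$. We conjecture that the lower bound of Theorem 2 is the true order. Step sizes in $(1/L,2/L)$, which [1] allows, are not covered here.

## Appendix

### A. Auxiliary Results

**Proof of Proposition 1.** Let $\gamma_t=\mathbb E[z_{t+1}-z_t\mid\omega_t]$, and set

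$$\xi_t=z_t-z_{t-1}-\gamma_{t-1},\qquad\xi'_t=z_{t-1}-z_t-\gamma_t.$$

The $\xi_t$ are martingale differences. By reversibility, the $\xi'_t$ are martingale differences in reversed time. Both have norm at most $2\phi$, and

$$2(z_t-z_s)=\sum_{i=s+1}^t(\xi_i-\xi'_i)-\gamma_t+\gamma_s.$$

Hence $B_i\le B_i^++B_i^-+\phi$. Here $B_i^+$ is the largest norm of a partial sum of $\xi$ from the start of block $i$, and $B_i^-$ is the same quantity for $\xi'$ from the end of the block.

By [21, Theorem 3.5], the maximal norm of a Hilbert-space martingale with $m$ increments bounded by $2\phi$ exceeds $u$ with probability at most $2\exp(-u^2/(8m\phi^2))$. Thus $\exp((B_i^+)^2/(24m\phi^2))$ has conditional mean at most $2$ given the earlier blocks. The same holds for $B_i^-$ given the later blocks. Iterated conditioning and Cauchy–Schwarz give

$$\mathbb E\exp\Big(\frac{\sum_{i\le j}B_i^2}{144m\phi^2}\Big)\le2^j\mathrm e^{j/48}\le\mathrm e^j.$$

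So $\sum_{i\le j}B_i^2>144m\phi^2(j+u)$ has probability at most $\mathrm e^{-u}$. Integrating this tail proves the claim. ∎

**Proof of Proposition 2.** Let $q_t(\omega_0)=\mathbb P[h_0>h_i\text{ for }-t<i<0\mid\omega_0]$. Given $\omega_0$, the past and the future are independent and identically distributed. Therefore

$$\mathbb Eq_t^2=\mathbb P[h_0>h_i\text{ for }0<|i|<t]\le1/t,$$

because at most one of $t$ consecutive indices can be such a two-sided strict maximum.

Let $K_t$ count the records of $h_t,\dots,h_m$. If $t$ is a record of the full sequence, then $K_t$ counts its records from $t$ onward. Hence $K^2\le2\sum_t\mathbf 1_{\{t\text{ is a record}\}}K_t$. Stationarity gives $\|K_t\|_2\le\|K\|_2$, and the Markov property gives

$$\mathbb EK^2\le2\sum_{t=1}^m\mathbb E[q_t(\omega_t)K_t]\le2\|K\|_2\sum_{t=1}^mt^{-1/2}\le4\sqrt m\,\|K\|_2.\qquad∎$$

**Proof of Lemma 1.** The projection and the map $I-\alpha v_t\nabla f_t$ are firmly nonexpansive, the latter by the Baillon–Haddad theorem [22]. Applying them successively to the pair $(x,z_t)$ gives $D\ge\|g'\|^2+\|g''\|^2$ for vectors with $g'+g''=g$. Thus $\|g\|^2\le2D$. The identity $D=2\langle g,y\rangle+\|g\|^2$ completes (a).

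For (b), we may assume $z_t+y'\in\mathcal X_t$. Convexity, smoothness and the variational inequality of the projection give

$$F_t(y')-F_t(y)\ge\alpha v_t\langle\nabla f_t(x),y'-y\rangle-\tfrac12\|g\|^2\ge\langle g,y'-y\rangle-\tfrac12\|g\|^2.$$

The right side equals $\langle g,y'\rangle-D/2$.

For (c), use (a) to obtain

$$\|T_t(x)-\bar z\|^2-\|x-\bar z\|^2=-D-2\langle g,z_t-\bar z\rangle\le-\tfrac12\|g\|^2+2\|g\|\|z_t-\bar z\|\le2\|z_t-\bar z\|^2.\qquad∎$$

### B. Proof of Theorem 1, Except for the Planar Bound

*Reduction to the stationary solution.* The pair $\omega_t=(w_t,v_t)$ is a reversible chain. Define

$$x^\circ_t=\lim_{j\to\infty}T_t\circ\dots\circ T_{t-j+1}(z_{t-j}).$$

Consecutive terms differ by at most $\phi\,\zeta^{v_{t-j}+\dots+v_t}$, which is summable in every $L^k$. So the limit exists, is stationary, and is a function of $(\omega_i)_{i\le t}$. Moreover, $x_t^\circ-z_t$ has all moments.

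With $\Pi_t=\zeta^{v_1+\dots+v_t}$, contraction gives

$$\|x_t-x^\circ_t\|\le\Pi_t\|x_0-x_0^\circ\|+\alpha\sum_{i=1}^tv_i\zeta^{v_{i+1}+\dots+v_t}\|e_i\|.\tag{7}$$

The first term has mean at most $(1-1/N)^t(R_0+R)$. The weights of the $\|e_i\|$ depend only on $(v_i)$ and sum to at most $\alpha/(1-\zeta)=1/\mu$. By the conditional Minkowski inequality, the second term is $\mathrm{subW}(\theta,\nu/\mu)$. This proves (3).

For the rest of Appendices B and C, write $x_t$ for $x_t^\circ$, and set

$$y_t=x_t-z_t,\quad g_t=x_{t-1}-x_t,\quad D_t=\|x_{t-1}-z_t\|^2-\|y_t\|^2,\quad\bar D=\mathbb ED_0.$$

Since $v_0$ is independent of $x_{-1}-z_0$, we have $R^2\le(1-1/N)(R^2+\bar D)$. Also, $\bar D=\mathbb E\|x_0-z_1\|^2-\mathbb E\|x_0-z_0\|^2$ by stationarity. Consequently,

$$R^2\le N\bar D,\qquad\bar D=2\,\mathbb E\langle x_0,z_0-z_1\rangle.\tag{8}$$

*Cases (a) and (d).* Let $P$ be the transition operator of $(\omega_t)$, and let

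$$\mathcal E(u,u')=\mathbb E\langle u(\omega_0),(I-P)u'(\omega_0)\rangle.$$

By reversibility, $\mathcal E$ is symmetric and positive semidefinite, and $\mathcal E(z,z)\le\phi^2/2$.

Let $\bar x,\bar y,\bar g$ be the conditional means of $x_0,y_0,g_0$ given $\omega_0$. The Markov property and (8) give $\bar D=2\mathcal E(\bar x,z)$. Reversibility gives $\mathbb E[x_{-1}\mid\omega_0]=P\bar x$, so $\bar g=(P-I)\bar x$. With $J:=-\mathbb E\langle\bar g,\bar y\rangle$, it follows that $\mathcal E(\bar x,\bar x)=J+\bar D/2$. Cauchy–Schwarz for $\mathcal E$ now yields

$$\bar D^2\le\phi^2(2J+\bar D).\tag{9}$$

By Lemma 1(a) and (8), $J\le\sqrt{2\bar D}\,R\le\sqrt{2N}\,\bar D$. Hence $\bar D\le\phi^2(1+2\sqrt{2N})\le4\phi^2\sqrt N$, and (8) gives (a).

In case (d), $F_0$ is even and depends only on $\omega_0$. Jensen's inequality gives $F_0(-\bar y)\le\mathbb E[F_0(y_0)\mid\omega_0]$. Taking $y'=-\bar y$ in Lemma 1(b) and averaging, we get $J\le\bar D/2$. Then (9) gives $\bar D\le2\phi^2$, which proves (d).

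*Case (c).* Let $W_n=\|T_n\circ\dots\circ T_1(z_0)-z_n\|$. Then $\|y_n\|\le\Pi_n\|y_0\|+W_n$, where $\Pi_n$ is independent of $y_0$ and $\|\Pi_n\|_k\le(1-1/N)^{n/k}$. By stationarity,

$$\|y_0\|_k\le2\|W_n\|_k\qquad\text{whenever }n\ge kN.\tag{10}$$

If $M=1$, the map $T_t$ is nondecreasing and nonexpansive, so $T_t(x)$ lies between $x$ and $z_t$. Hence $W_n\le2\max_{t\le n}|z_t-z_0|$. Proposition 1 and (10), with $k=2$ and $n=\lceil2N\rceil$, give (c).

*Part 1(ii).* Take $m=\lceil\sqrt{kN}\rceil$ and split $n=m^2$ steps into $m$ blocks. Applying Lemma 1(c) throughout block $i$, with $\bar z=z_{(i-1)m}$, gives

$$W_{im}\le\big(W_{(i-1)m}^2+2mB_i^2\big)^{1/2}+B_i.$$

By induction,

$$W_n\le\sum_{i=1}^mB_i+\Big(2m\sum_{i=1}^mB_i^2\Big)^{1/2}\le3\sqrt m\Big(\sum_{i=1}^mB_i^2\Big)^{1/2}.\tag{11}$$

Proposition 1 and (10) yield

$$\|y_0\|_k\le C\phi\,m\sqrt{m+k}\le C\phi\big((kN)^{3/4}+k\sqrt N\big).$$

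For $k=\log(3/\delta)$, any $X\ge0$ satisfies $\mathbb P[X>\mathrm e\|X\|_k]\le\delta/3$. Apply this to $\|y_t\|$ and to the last term of (7), and apply Markov's inequality to the first term of (7). A union bound gives (4). ∎

### C. Proof of the Planar Bound

Let $M=2$, and rescale so that $\phi=1$. The key step shows that the iterate can advance quickly only when an auxiliary sequence sets records or when the dissipation $D_t$ is large.

**Lemma 2.** *Fix an integer $m\ge1$ and $b,r>0$, and let $S=\sum_{t=1}^mD_t$. There is a random variable $K\ge1$, with $\|K\|_2\le32\sqrt m$, such that on the event $\{r\le\|y_0\|<2r\}$,*

$$\|x_m-x_0\|\le C\Gamma,\qquad\Gamma:=bK+S/b+m.$$

**Proof.** Since $\|y_t\|\le\|y_{t-1}\|+1$, we always have

$$\|x_m-x_0\|\le2\|y_0\|+2m.\tag{12}$$

This settles the case $b\ge r$, with $K=1$. Assume from now on that $b<r$.

*Step 1: An auxiliary sequence.* Let $(U_t)$ be i.i.d. uniform on $(0,1)$ and independent of $(\omega_t)$. Write $\mathbb P_U$ and $\mathbb E_U$ for probability and expectation conditional on $(\omega_t)$.

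Consider the eight coordinate systems obtained by signed permutations of the axes. In each, let $\varphi_t(s)=F_t((r/2,s))$, and let $h_t$ be the smallest minimizer of

$$s\mapsto\varphi_t(s)+bU_ts\quad\text{on }[-3r,3r].$$

If this function is identically infinite, set $h_t=-3r$. During an outage, $h_t$ is the lower end of a section of the feasible set, when that section is nonempty.

Each $h_t$ is a fixed function of the reversible chain $(\omega_t,U_t)$. Let $K$ be the sum, over the eight systems, of the $\mathbb E_U$-expected number of records of $h_1,\dots,h_m$. Proposition 2 gives $\|K\|_2\le32\sqrt m$.

Now fix a realization of $(\omega_t)$ with $r\le\|y_0\|<2r$, and choose a system in which $y_0^{(1)}\ge r/\sqrt2$. Let $\tau$ be the first $t\le m$ with $\|y_t-y_0\|>r/5$, or $m+1$ if there is none. For $0\le t<\tau$ we have $y_t^{(1)}\ge r/2$ and $\|y_t\|\le3r$. Define $s_t\in[-3r,3r]$ by

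$$(r/2,s_t)=\lambda_ty_t,\qquad\lambda_t=r/(2y_t^{(1)})\in(0,1].$$

Convexity and Lemma 1(b) give

$$\varphi_t(s_t)\le F_t(y_t)\le D_t/2.\tag{13}$$

Steps 2–4 concern times $1\le t<\tau$.

*Step 2: $h_t$ rarely lies far above $s_t$.* If $h_t>s_t$, then $\varphi_t(s)+bU_ts$ is finite and nonincreasing on $[s_t,h_t]$. So $\mathbb P_U[h_t>s]\le(-\varphi_t'(s))_+/b$ for almost every $s>s_t$ in the domain of $\varphi_t$, and this probability vanishes beyond the domain. Integrating, and using (13) and the fact that $\varphi_t$ is convex and nonnegative, we obtain

$$\mathbb E_U(h_t-s_t)_+\le D_t/(2b).\tag{14}$$

*Step 3: An upward move forces $h_t$ to come near $s_t$.* Put $\sigma_t=-g_t^{(2)}$ and $q_t=\mathbb P_U[h_t\ge s_t-b]$. Apply Lemma 1(b) at $(r/2,s)=\lambda_ty_t+(0,s-s_t)$. With Lemma 1(a) and (13), this gives

$$\varphi_t(s)\ge\varphi_t(s_t)+\sigma_t(s_t-s)-D_t.$$

Suppose $\sigma_t>2D_t/b$. Then $\sigma_t<b$, because $\sigma_t^2\le2D_t$. On the event $U_t\le\sigma_t/(2b)$, the minimality of $h_t$ gives $(\sigma_t/2)(s_t-h_t)_+\le D_t$, and hence $h_t\ge s_t-b$. So $q_t\ge\sigma_t/(2b)$. In all cases, therefore,

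$$(\sigma_t)_+\le2bq_t+2D_t/b.$$

Let $\eta=y_{t-1}-y_t=g_t+z_t-z_{t-1}$. Direct computation gives

$$s_t-s_{t-1}=\frac{r\big(y_t^{(2)}\eta^{(1)}-y_t^{(1)}\eta^{(2)}\big)}{2y_t^{(1)}y_{t-1}^{(1)}},\qquad y_t^{(2)}g_t^{(1)}-y_t^{(1)}g_t^{(2)}=\frac{y_t^{(2)}\langle g_t,y_t\rangle+\sigma_t\|y_t\|^2}{y_t^{(1)}}.$$

Using $|\langle g_t,y_t\rangle|\le D_t/2$ and $b<r$, we conclude that

$$s_t-s_{t-1}\le C\big((\sigma_t)_++D_t/r+1\big)\le C(bq_t+\epsilon_t),\qquad\epsilon_t:=1+D_t/b.\tag{15}$$

*Step 4: Counting.* Call $t$ a *ladder time* if $\delta_t:=s_t-\max_{0\le i<t}s_i$ is positive. Partition $\mathbb R$ into cells of length $b$. For a cell $I$, let $\mathcal T_I$ be the set of ladder times with $s_t\in I$, and let $Q_I=\sum_{t\in\mathcal T_I}q_t$. Then

$$\sum_{t\in\mathcal T_I}\delta_t\le C\Big(b\min\{1,Q_I\}+\sum_{t\in\mathcal T_I}\epsilon_t\Big).\tag{16}$$

If $Q_I\le1$, this follows by summing (15). Otherwise, apply (15) to the first element of $\mathcal T_I$ and note that the remaining increments total at most $b$.

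Call $I$ *marked* if $h_t\ge s_t-b$ for some $t\in\mathcal T_I$. The $U_t$ are independent, so

$$\mathbb P_U[I\text{ is marked}]\ge1-\mathrm e^{-Q_I}\ge\tfrac12\min\{1,Q_I\}.$$

Suppose $t$ marks a cell, and let $i\le t$ be the latest record of $h$. Then $s_i\le s_t\le h_t+b\le h_i+b$. The interval $[s_i,h_i+b]$ meets at most $3+(h_i-s_i)_+/b$ cells. Summing over records, taking $\mathbb E_U$ and using (14), we get

$$\tfrac12\sum_I\min\{1,Q_I\}\le3K+S/(2b^2).$$

Summing (16) over the cells now gives $\max_{t<\tau}(s_t-s_0)\le C\Gamma$. The same argument with the second axis reversed gives $\max_{t<\tau}|s_t-s_0|\le C\Gamma$.

*Step 5: Conclusion.* For $1\le t<\tau$ we have $\|y_t\|\ge r/2$, so $0\le\|x_{t-1}-z_t\|-\|y_t\|\le D_t/r$. Hence $\|y_t\|$ changes by at most $\epsilon_t$ at step $t$. Since $y_t=\|y_t\|\,(r/2,s_t)/\|(r/2,s_t)\|$ and $\|y_t\|\le3r$,

$$\|y_t-y_0\|\le\big|\|y_t\|-\|y_0\|\big|+C|s_t-s_0|\le C\Gamma\qquad(t<\tau).$$

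If $\tau=m+1$, the lemma follows from $\|x_m-x_0\|\le\|y_m-y_0\|+m$. Otherwise,

$$r/5<\|y_\tau-y_0\|\le C\Gamma+1+\|g_\tau\|\le C\Gamma,$$

because $\|g_\tau\|\le\sqrt{2D_\tau}\le b+D_\tau/b$. The lemma then follows from (12). ∎

**Proof of Theorem 1(i)(b).** We may assume $R\ge1$. Let $G_m=\mathbb E\langle x_0,z_0-z_m\rangle$. By (8), $G_1=\bar D/2$, and stationarity gives

$$G_{2m}=2G_m+\mathbb E\langle x_m-x_0,z_{2m}-z_m\rangle.$$

Let $\ell$ be the power of two in $[R,2R)$. By Proposition 1,

$$G_\ell=\mathbb E\langle y_0,z_0-z_\ell\rangle+\tfrac12\mathbb E\|z_\ell-z_0\|^2\le C(R\sqrt\ell+\ell).$$

Telescoping over dyadic scales, as in Young integration, gives

$$\bar D\le C\sqrt R+\sum_{\substack{m<\ell\\ m\text{ a power of two}}}m^{-1/2}\,\mathbb E\big[Z_m\|x_m-x_0\|\big],\tag{17}$$

where $Z_m=1+\|z_{2m}-z_m\|/\sqrt m$. Proposition 1 also gives $\mathbb EZ_m^8\le C$.

Fix $m$. For integers $i,j\ge0$, let

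$$A_{ij}=\{2^i\le Z_m<2^{i+1},\ \ 2^jm\le\|y_0\|<2^{j+1}m\}.$$

By Markov's inequality, $\mathbb P[A_{ij}]\le\min\{C2^{-8i},(2^{-j}R/m)^2\}$, and so

$$\mathbb P[A_{ij}]^{1/2}\le C2^{-3i}(2^{-j}R/m)^{1/4}.$$

Fix $\beta>0$ and apply Lemma 2 with $b=2^i\beta$ and $r=2^jm$. Calling the resulting variable $K_{ij}$, we have on $A_{ij}$

$$Z_m\|x_m-x_0\|\le C\big(4^i\beta K_{ij}+S/\beta+mZ_m\big).$$

On the remaining event $\{\|y_0\|<m\}$, the left side is at most $4mZ_m$ by (12). We sum over these disjoint events, using $\mathbb ES=m\bar D$ and $\mathbb E[K_{ij}\mathbf 1_{A_{ij}}]\le32\sqrt m\,\mathbb P[A_{ij}]^{1/2}$. The result is

$$\mathbb E\big[Z_m\|x_m-x_0\|\big]\le C\big(\beta(mR)^{1/4}+m\bar D/\beta+m\big).$$

After optimizing $\beta$, the term indexed by $m$ in (17) is at most $C\big((mR)^{1/8}\bar D^{1/2}+\sqrt m\big)$. Both dyadic sums are dominated by their last terms, so

$$\bar D\le C\big(\sqrt R+R^{1/4}\bar D^{1/2}\big).$$

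Thus $\bar D\le C\sqrt R$. Together with $R^2\le N\bar D$, this gives $R\le CN^{2/3}$. ∎

### D. Proof of Theorem 2

By (7), the limit exists and does not depend on $x_0$. We may therefore take $x_0=z_0$.

*The instance for $M\ge2$.* Suppose $N>10^4$, and set

$$d=\min\{\lfloor M/2\rfloor,\lfloor\sqrt N\rfloor\},\quad a=d^{1/6}N^{-1/3},\quad r=\frac\phi a,\quad\bar r=\frac{r\sqrt d}{10a}.$$

Then $N^{-1/3}\le a\le N^{-1/4}\le d^{-1/2}$, $a<1/10$ and $\bar r>r$.

The unit vector $w_t\in\mathbb R^{2d}\subseteq\mathbb R^M$ consists of $d$ planar blocks, each of norm $d^{-1/2}$. At every step, one uniformly chosen block is rotated by a fixed angle with a fair random sign. The angle is chosen so that $\|w_t-w_{t-1}\|=a$. With the uniform law on the product of circles, this is a reversible chain, and

$$\mathbb E[w_t\mid w_{t-1}]=(1-a^2/2)\,w_{t-1}.\tag{18}$$

For problem (5), we have $\|z_t-z_{t-1}\|=\phi$ and $x_t=\operatorname{proj}_{\mathcal X_t}[\tilde x_t]$, where $\tilde x_t=\zeta^{v_t}x_{t-1}$. Write $\hat x_t=x_t/\|x_t\|$. Feasibility gives $\langle\hat x_t,w_t\rangle\ge1/\sqrt2$, and hence $\langle\hat x_{t-1},w_t\rangle\ge1/2$.

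*Step 1: Every block of $\hat x_t$ has norm at most $2/\sqrt d$.* A Lagrange multiplier for the ball shows that $x_t=\operatorname{proj}_{\mathcal K(w_t)}[\lambda x_{t-1}]$ for some $\lambda\in[0,1]$. Projection onto a circular cone scales the component orthogonal to the axis by a factor in $[0,1]$. It does not decrease the axial component, which is nonnegative here. Therefore

$$\hat x_t=A\hat x_{t-1}+Bw_t\quad\text{with }A,B\ge0.$$

Taking the inner product with $\hat x_{t-1}$ gives $A+B/2\le1$. By induction, each block of $\hat x_t$ has norm at most $(2A+B)/\sqrt d\le2/\sqrt d$.

*Step 2: Pushes are small.* Only one block of $w_t$ changes at a time, so Step 1 gives

$$|\langle x_{t-1},w_t-w_{t-1}\rangle|\le2\bar ra/\sqrt d=r/5.$$

Since $\psi_{w_{t-1}}(x_{t-1})\ge0$, it follows that $\psi_{w_t}(x_{t-1})\ge-\sqrt2\,r/5-ra\ge-0.39r$. Adding $rw_t$ to the argument increases $\psi_{w_t}$ by at least $(\sqrt2-1)r$. So $x_{t-1}$ is within distance $r$ of $\mathcal K(w_t)$. The same is true of the origin, and hence of $\tilde x_t$ by convexity.

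*Step 3: Turning increases the norm.* Suppose $\|x_t\|<\bar r$. Then $x_t$ is the projection of $\tilde x_t$ onto the cone. The push $\eta=x_t-\tilde x_t$ satisfies

$$\|\eta\|\le r,\qquad\langle\eta,x_t-rw_t\rangle=0,\qquad\langle\eta,w_t\rangle\ge\|\eta\|/\sqrt2.$$

The first relation is Step 2, and the other two are the optimality conditions for projection onto a cone of half-angle $\pi/4$. Consequently,

$$\|x_t\|^2-\|\tilde x_t\|^2=2r\langle\eta,w_t\rangle-\|\eta\|^2\ge0.4\,r\|\eta\|.$$

Divide by $\|x_t\|+\|\tilde x_t\|\le2\|x_t\|$, and use $\|\hat x_t-\hat x_{t-1}\|\le2\|\eta\|/\|x_t\|$. Including the case $\|x_t\|=\bar r$, we obtain

$$\|x_t\|\ge\min\Big\{\bar r,\ \zeta^{v_t}\|x_{t-1}\|+\frac r{10}\|\hat x_t-\hat x_{t-1}\|\Big\}.$$

Let $n=\lfloor N/8\rfloor$ and $t\ge n$. Iterating over $t-n<i\le t$ gives

$$\|x_t\|\ge\Pi\min\{\bar r,\,r\Sigma/10\},\qquad\Pi=\prod_i\zeta^{v_i},\quad\Sigma=\sum_i\|\hat x_i-\hat x_{i-1}\|.\tag{19}$$

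*Step 4: The iterate must turn.* Let $\chi_i=\langle\hat x_i,w_i\rangle\in[1/\sqrt2,1]$. By (18),

$$\chi_i-\chi_{i-1}=\langle\hat x_i-\hat x_{i-1},w_i\rangle-\frac{a^2}2\chi_{i-1}+\xi_i,$$

where the $\xi_i$ are martingale differences of variance at most $a^2$. Sum over the window and apply Chebyshev's inequality. With probability at least $3/4$,

$$\Sigma\ge\frac{na^2}{2\sqrt2}-1-2a\sqrt n\ge\frac{na^2}4.$$

The last inequality holds for $N\ge N_0$, since $na^2\ge N^{1/3}/9$.

Also $\mathbb E[1-\Pi]\le n/N\le1/8$, so $\Pi\ge1/2$ with probability at least $3/4$. Our parameters satisfy $10\bar r=rNa^2=\phi\,d^{1/6}N^{2/3}$. Thus (19) gives $\|x_t\|\ge c\phi\,d^{1/6}N^{2/3}$ with probability at least $1/2$. Since $\|z_t\|=r\le\phi N^{1/3}$, the claim follows after enlarging $N_0$.

*The instance for $M=1$.* Use the same walk with $d=1$, $a=\sqrt{2/N}$ and $r=\phi/a$. Let

$$z_t=rw_t^{(1)},\qquad f_t(x)=\frac\mu2(x-z_t)^2,\qquad\mathcal X_t=[-r,r].$$

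Then $x_t^\circ=\zeta^{v_t}x_{t-1}^\circ+(1-\zeta^{v_t})z_t$. By (18) and stationarity,

$$\mathbb E[x_0^\circ z_0]=(1-1/N)^2\,\mathbb E[x_0^\circ z_0]+\mathbb Ez_0^2/N.$$

So $\mathbb E[x_0^\circ z_0]=\mathbb Ez_0^2/(2-1/N)\le\frac23\mathbb Ez_0^2$. It follows that

$$r\,\mathbb E|z_0-x_0^\circ|\ge\mathbb E[(z_0-x^\circ_0)z_0]\ge r^2/6.$$

Since $r=\phi\sqrt{N/2}$, this proves the claim. ∎

### E. Proof of Theorem 3

Without errors, $c_t$ is obtained from $c_{t-1}$ by the map $T_t\circ\operatorname{proj}_{\mathcal X_{t-1}}$ if $v_t=1$, and by the identity otherwise. This update is $\zeta^{v_t}$-Lipschitz. As in (7), the errors therefore add at most $\nu/\mu$ to the mean distance. Since $\|x_t-z_t\|\le\|c_t-z_t\|$, it suffices to bound $\mathbb E\|c_t-z_t\|$ when $e_t=0$.

Take $j=\lceil\sqrt{pN}\rceil$ blocks of length $m=\lceil\sqrt{N/p}\rceil$. Note that $pN\ge1$ and $n:=jm\ge N$. Let $W$ be the value of $\|c_n-z_n\|$ when $c_0=z_0$, and let $V_i$ be the number of measurements received in block $i$.

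Only $2V_i$ maps act in block $i$, and Lemma 1(c) applies to each of them, since a projection is the case $v_t=0$. The argument for (11) therefore gives

$$W\le\sum_{i=1}^jB_i+2\Big(\sum_{i=1}^jV_iB_i^2\Big)^{1/2}.$$

The variable $V_i$ has mean $pm$ and is independent of $B_i$. By Proposition 1,

$$\mathbb EW\le C\phi\big(j\sqrt m+m\sqrt{pj}\big)\le C\phi\,p^{1/4}N^{3/4}.$$

Finally, contraction and stationarity give

$$\mathbb E\|c_{t+n}-z_{t+n}\|\le\mathrm e^{-1}\,\mathbb E\|c_t-z_t\|+\mathbb EW.$$

Hence $\limsup_t\mathbb E\|c_t-z_t\|\le2\,\mathbb EW$. Since $p^{1/4}N^{3/4}=p^{-1/2}(\alpha\mu)^{-3/4}$, the theorem follows. ∎
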